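# Nonovershooting Control of Strict-Feedback Systems Under Unknown and Reversing Control Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonovershooting tracking for strict-feedback systems with sufficiently smooth but unknown nonlinearities, for which no bounds are known. Using exact measurements of the state and the reference, an explicit controller achieves zero overshoot whenever the output starts below the reference, and the error tends to zero exponentially or in prescribed time. This holds even if the gain of every stage is multiplied by an unknown signal that changes sign at isolated jumps or at zeros of finite order. If all these signals but the last are eventually constant, the state is bounded. The input is then also bounded if the last signal eventually takes only the values ±1 and its number of reversals grows no faster than a function chosen by the designer. For locally Lipschitz controllers, none of these extra conditions can be dropped. When the drift, the reference derivatives and a lower bound on the single unknown gain are available, a fixed-frequency extremum seeking law gives zero overshoot with uniform estimates.

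## I. Introduction

Many tracking tasks are one-sided. A tool approaching a workpiece, or a vehicle closing on the one ahead, must converge to a moving target without passing it. Krstić and Bement [1] solved this problem for known strict-feedback systems by a backstepping design whose error coordinates keep their signs. Stochastic and finite-time versions followed [2], [3]. These designs use the sign of the control gain, called the control direction.

An unknown direction can be handled by Nussbaum gains [4] or by extremum seeking (ES) [5], [6]. Lu, Lyu, Mo, Hong and Yu [7] brought ES to the nonovershooting problem. They assume known drift terms, known reference derivatives, and one unknown gain $g$ with $g^2\ge\xi_1>0$. For a sufficiently high dither frequency, their main theorem gives semiglobal practical boundedness, with positive but tunable bounds on the overshoot and the ultimate error. The recent dither-based design [8], for unknown plants of relative degree one, is also semiglobal and practical.

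Funnel and prescribed-performance control go further. Berger, Ilchmann and Ryan [9, Theorem 1.9] allow an unknown direction and an error bound that tends to zero, provided that $n-1$ derivatives of the output and the reference are measured; see also [10]. With a shifted reference, their result can already remove the overshoot and the residual error for the plant of [7]. The designs [11]–[13] need neither a model nor derivatives, but track only to a preassigned accuracy. Among them, [12] allows unknown directions at all stages and [13] lets those directions switch. Exact tracking has also been combined with performance bounds through integral-of-sign feedback [14], [15] and, under unknown directions, through monitored switching and sliding modes [16]. We know of no result giving zero overshoot, zero limiting error and bounded input under infinitely many reversals when no bounds on the plant are known.

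Our objective is the two-sided estimate

$$
e^{-\delta}<\frac{x_1(t)-y_r(t)}{\big(x_1(0)-y_r(0)\big)e^{-\omega_1\tau(t)}}<e^{\delta}\tag{1}
$$

for the output $x_1$ and the reference $y_r$, where the designer chooses $\delta,\omega_1>0$ and a clock $\tau\to\infty$. There are two difficulties. First, a vanishing envelope makes the gains of the virtual controllers unbounded, and with unknown signs the resulting fast dynamics need not be stable. Second, each reversal can push the error closer to the edge of the envelope, where a barrier controller responds with ever larger inputs. Our contributions are the following.

- Under the regularity conditions in Assumptions 1–3, we achieve (1) for every initial state with $x_1(0)\ne y_r(0)$. No model or reference derivative is used, and all $n$ gains may cross zero (Theorem 1-i).
- The state is bounded if the first $n-1$ direction signals are eventually constant. The input is bounded if, in addition, the last signal eventually reverses only by jumps between ±1, within a chosen order of growth (Theorem 1-ii, iii). Theorem 3 shows why these conditions are needed.
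- With the model information of [7], a bounded ES law gives zero overshoot at every frequency. Convergence is uniformly exponential once the frequency exceeds $\pi$ times the average reversal rate (Theorem 2).

**Notation.** Time runs over $[0,T)$, where $0<T\le\infty$. Limits in time, $O(\cdot)$ and $o(\cdot)$ refer to $t\to T$, and "near $T$" means on some interval $[t_0,T)$. We write $f\in B^r$ if, near $T$, the function $f$ is $C^r$ and $f,\dots,f^{(r)}$ are bounded. A piecewise continuous signal is right continuous and has finitely many discontinuities, all jumps, on each compact subinterval of $[0,T)$.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

We consider

$$
\dot x_i=s_i(t)\,g_i(t,\underline x_i)\,x_{i+1}+\psi_i(t,\underline x_i),\qquad i=1,\dots,n,\tag{2}
$$

where $\underline x_i=[x_1,\dots,x_i]^T$, the state is $x=\underline x_n$, and the input is $x_{n+1}=u$. The functions $g_i,\psi_i$ and the direction signals $s_i$ are all unknown. The controller measures $x(t)$ and $y_r(t)$.

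**Problem of interest.** Find a controller such that:

1. the state, the virtual controls and the input are bounded;
2. $x_1(t)-y_r(t)\to0$;
3. $x_1(0)<y_r(0)$ implies $x_1(t)<y_r(t)$ for all $t\in[0,T)$.

**Assumption 1.** The reference is $C^n$, and $y_r,\dots,y_r^{(n)}$ are bounded.

**Assumption 2.** The functions $g_i,\psi_i$ are $C^{n-i}$. For each compact $K\subset\mathbb R^i$, these functions, their partial derivatives up to order $n-i$, and $1/g_i$ are bounded on $[0,T)\times K$.

**Assumption 3.** Each $s_i$ is piecewise continuous. For each $t_e\in(0,T)$ there is $m\geq1$ such that $|s_i(t)|\ge(t_e-t)^m$ for all $t<t_e$ sufficiently close to $t_e$.

None of these bounds or exponents is known to the controller. We denote by $J(t)$ the number of jumps of $s_n$ in $(0,t]$.

**Remark 1.** The plant of [7] is the time-invariant case with $s_i=1$ for all $i$, $g_i=1$ for $i<n$, and known $\psi_i$. Assumption 3 also admits $\cos t$ and every piecewise constant signal with nonzero values. ∎

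If $s_1,\dots,s_{n-1}$ are constant near $T$, the ideal trajectory is defined there by

$$
x_1^*=y_r,\qquad x_{i+1}^*=\frac{\dot x_i^*-\psi_i(t,\underline x_i^*)}{s_i\,g_i(t,\underline x_i^*)},\quad i=1,\dots,n-1.\tag{3}
$$

By induction, $x_i^*\in B^{n+1-i}$. If also $|s_n|=1$ near $T$, the same formula with $i=n$ defines the ideal input $u^*$. These signals appear only in the analysis.

### B. Phase Estimates and a Maximum Principle

**Definition 1.** A *clock* is a smooth function $\tau:[0,T)\to[0,\infty)$ such that $\tau(0)=0$, $\tau\to\infty$, and each derivative of $\tau$ is bounded in absolute value by a polynomial in $\tau$. Given a clock, a continuous function $\kappa$ is *fast* if $|\kappa|\ge e^{\nu\tau}$ near $T$ for some $\nu>0$.

Examples of clocks are $t$ and $e^t-1$ for $T=\infty$, and $t/(T-t)$ for $T<\infty$. A fast function has constant sign near $T$ and satisfies $\dot\tau/\kappa\to0$. Hence $\int^T|\kappa|\,dt=\infty$.

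The following three lemmas are proved in the Appendix. The first limits the slip of a phase to $\pi$ per reversal.

**Lemma 1.** Let $\zeta$ be continuous on $[t_1,t_2]$, and divide this interval into $M+1$ closed subintervals. Suppose that on each subinterval $\zeta$ is $C^1$ and there is $\sigma\in\{-1,1\}$ such that $\sigma(-1)^k\dot\zeta>0$ whenever $\zeta=k\pi$, $k\in\mathbb Z$. Then $|\zeta(t_2)-\zeta(t_1)|\le\pi(M+2)$.

The second excludes finite escape, even at a zero of the gain.

**Lemma 2.** Let $t_e<\infty$, and let $\zeta\in C^1[t_0,t_e)$ satisfy

$$
\dot\zeta=(1+\zeta^2)\big[\mu(t)\sinh(\zeta/\ell(t))\cos\zeta+d(t)\big].\tag{4}
$$

Suppose that $d$ is bounded, $1\le\ell\le\bar\ell$, and $\mu$ is continuous with $|\mu(t)|\ge c(t_e-t)^m$ for some $c,m>0$. Then $\zeta$ is bounded.

The third bounds the solutions of a fast, almost triangular system, whatever the signs on its diagonal. It is a variant of the classical fact that diagonal dominance yields an exponential dichotomy [17].

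**Lemma 3.** Let $Q=(Q_1,\dots,Q_m)$ be $C^1$ near $T$, with $|Q|=O(e^{L\tau})$ for some $L\ge0$. Suppose that

$$
\dot Q_j=\kappa_j\big[Q_j-\beta_jQ_{j-1}-f_j+o(1)(1+|Q|)\big],\quad j=1,\dots,m,\tag{5}
$$

where each $\kappa_j$ is fast and $Q_0,\beta_j,f_j$ are bounded. Then $Q$ is bounded near $T$. If $Q_0,\beta_j,f_j$ are also uniformly continuous near $T$, then so is $Q$.

## III. Main Results

We begin with the fully unknown plant. We then obtain uniform estimates under the model information of [7], and finally show that the conditions on the direction signals cannot be dropped.

Choose a clock $\tau$, positive constants $\delta,\gamma,\omega_1,\dots,\omega_n$, and a smooth nondecreasing function $\Lambda:[0,T)\to[1,\infty)$ with $\Lambda\to\infty$. With $\alpha_0=y_r$, define the errors and phases

$$
h_i=x_i-\alpha_{i-1},\tag{6}
$$

$$
\theta_i=\omega_i\tau+\ln\frac{h_i}{h_i(0)},\qquad \zeta_i=\tan\frac{\pi\theta_i}{2\delta},\qquad i=1,\dots,n.\tag{7}
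$$

Put $N(\zeta)=\sinh\zeta\cos\zeta$ and $b_i=x_{i+1}(0)+1$. The virtual controllers and the control law are

$$
\alpha_i=b_i+e^{\gamma\tau}N(\zeta_i),\qquad i=1,\dots,n-1,\tag{8}
$$

$$
u=\sinh(\zeta_n/\Lambda)\cos\zeta_n.\tag{9}
$$

Thus $\zeta_i(0)=0$ for all $i$, and $h_i(0)=-1$ for $i\ge2$. The controller is defined on the relatively open set $\mathcal D$ of points $(t,x)$ at which, successively for $i=1,\dots,n$, we have $h_i/h_i(0)>0$ and $|\theta_i|<\delta$. On $\mathcal D$,

$$
h_i=h_i(0)\,e^{-\omega_i\tau}\exp\Big(\frac{2\delta}{\pi}\arctan\zeta_i\Big).\tag{10}
$$

Equations (6), (8) and (10) give a homeomorphism $(t,\zeta)\mapsto(t,x)$ from $[0,T)\times\mathbb R^n$ onto $\mathcal D$.

Write $a_i=\alpha_i-b_i$ for $i<n$, and set $a_n=u$ and $b_n=h_{n+1}=0$. Differentiating (7) gives

$$
\dot\zeta_i=(1+\zeta_i^2)\,p_i\,(s_ia_i+v_i),\tag{11}
$$

where

$$
p_i=\frac{\pi g_i}{2\delta h_i},\qquad
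v_i=s_i(b_i+h_{i+1})+\frac{\psi_i-\dot\alpha_{i-1}+\omega_i\dot\tau h_i}{g_i}.\tag{12}
$$

**Remark 2.** Several ingredients are borrowed. The derivative-free recursion follows [11], and oscillating barriers appear in [9], [12]. Placing the cost in the phase comes from [6], logarithmic phases from [18], [19], and growing gains for exact tracking from [20]. Trapping a variable between levels of a periodic function is the mechanism of Drakunov's sliding-mode design [21].

The new feature is the opposite scaling in (8) and (9). The growing factor $e^{\gamma\tau}$ locks each inner phase at a simple zero of $N$, which lets us bound the derivatives of $\alpha_i$. The decaying factor $1/\Lambda$ lets the last phase slip indefinitely while the input stays bounded. ∎

**Theorem 1.** Let Assumptions 1–3 hold, let $x_1(0)\ne y_r(0)$, and choose

$$
\omega_{i+1}>\omega_i+\gamma,\qquad i=1,\dots,n-1.\tag{13}
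$$

Then the closed loop (2), (6)–(9) has a solution, and every maximal solution has the following properties.

**i)** It is defined on $[0,T)$, the input is continuous, and (1) holds. In particular $x_1-y_r\to0$, and $x_1(0)<y_r(0)$ implies $x_1(t)<y_r(t)$ throughout $[0,T)$.

**ii)** If $s_1,\dots,s_{n-1}$ are constant near $T$, then $x$ and all $\alpha_i$ are bounded, and $|x-x^*|=O(e^{-\nu\tau})$ for every $\nu<\omega_1$.

**iii)** If, in addition, $|s_n|=1$ near $T$ and $J=O(\Lambda)$, then $u$ is bounded.

**iv)** If, moreover, $J=o(\Lambda)$ and the functions required to be bounded in Assumptions 1 and 2 are uniformly continuous on the same sets, then

$$
\limsup_{t\to T}|u(t)|\le\limsup_{t\to T}|u^*(t)|.
$$

**Proof. i)** Peano's theorem, applied between the jumps of the $s_i$, gives a maximal solution in $\mathcal D$. Suppose that a maximal solution ends at $t_e<T$. On some interval $[t_0,t_e)$, each $s_i$ is continuous and bounded and obeys the lower bound of Assumption 3. The functions $\tau,\dot\tau,\Lambda$ are bounded there, and by (10) so are all $h_i$ and $1/h_i$.

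Assume that $\alpha_0,\dots,\alpha_{i-1}$ and $\dot\alpha_{i-1}$ are bounded on $[t_0,t_e)$, as is true for $i=1$. Then $\underline x_i$, $v_i$, $p_i$ and $1/p_i$ are bounded. Equation (11) has the form (4) with $d=p_iv_i$, where $(\mu,\ell)=(p_is_ie^{\gamma\tau},1)$ for $i<n$ and $(\mu,\ell)=(p_ns_n,\Lambda)$ for $i=n$. Lemma 2 bounds $\zeta_i$, and (11) then bounds $\dot\zeta_i$. For $i<n$, it follows that $\alpha_i$ and $\dot\alpha_i$ are bounded.

By induction all phases are bounded. The solution therefore stays in a compact subset of $\mathcal D$ and can be continued, a contradiction. Hence it exists on $[0,T)$. Continuity of $u$ follows from (9), and (10) with $i=1$ gives (1).

**ii)** It suffices to work near $T$. For $i<n$, we absorb the nonzero constant $s_i$ into $g_i$ and set $s_i=1$. Since $x$ is continuous, repeated use of the first $n-1$ equations of (2) gives $x_j\in C^{n-j}$. Then (6)–(8) give $\alpha_j\in C^{n-j}$. This justifies the differentiations below.

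We prove by induction on $i=0,\dots,n-1$ that

$$
\alpha_j\in B^{\,i+1-j},\qquad j=0,\dots,i.\tag{$\mathrm P_i$}
$$

Assumption 1 gives $(\mathrm P_0)$. Let $1\le i\le n-1$ and assume $(\mathrm P_{i-1})$. Then $\underline x_i$ and $v_i$ are bounded, and $p_i$ is fast.

*Step 1: the phase locks.* For all large $|k|$, the sign of $\dot\zeta_i$ at the level $k\pi$ is that of $p_iN(k\pi)$. This sign alternates with $k$, so $\zeta_i$ is trapped between two such levels.

Let $N(c)\neq0$. Since $e^{\gamma\tau}\to\infty$, near $T$ the derivative $\dot\zeta_i$ has one strict sign whenever $\zeta_i=c$. The level $c$ therefore cannot lie strictly between $\liminf\zeta_i$ and $\limsup\zeta_i$. Such levels are dense, so $\zeta_i$ has a limit $\zeta_i^*$.

If $N(\zeta_i^*)\ne0$, then near $T$ the derivative $\dot\zeta_i$ has constant sign and $|\dot\zeta_i|\ge|p_i|$, which contradicts boundedness. Thus $N(\zeta_i^*)=0$. All zeros of $N$ are simple, so $N'(\zeta_i^*)\ne0$.

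Now $a_i=e^{\gamma\tau}N(\zeta_i)$ is $O(e^{\gamma\tau})$ and satisfies

$$
\dot a_i=\kappa\Big[a_i+v_i+\frac{\gamma\dot\tau}{\kappa}a_i\Big],\qquad
\kappa=e^{\gamma\tau}N'(\zeta_i)(1+\zeta_i^2)p_i.
$$

The function $\kappa$ is fast, so Lemma 3 with $m=1$ shows that $\alpha_i$ is bounded.

Inverting $N$ near $\zeta_i^*$ in (10), we obtain near $T$

$$
h_i=H_i(t,\alpha_i),\qquad H_i(t,\alpha)=e^{-\omega_i\tau}F_i\big(e^{-\gamma\tau}(\alpha-b_i)\big),\tag{14}
$$

where $F_i$ is smooth near $0$ and $F_i'(0)\ne0$. Along the solution, $H_i$ and each of its partial derivatives are $O(e^{-\nu\tau})$ for every $\nu<\omega_i$, by Definition 1. Also,

$$
\partial_\alpha H_i=\epsilon_i\,(1+o(1)),\qquad \epsilon_i:=F_i'(0)e^{-(\omega_i+\gamma)\tau}.
$$

The earlier rounds of the induction give the same facts for every index $1\le j<i$.

*Step 2: the highest derivatives.* For $1\le j\le i$, set

$$
r_j=i+1-j,\qquad w_j=\alpha_j^{(r_j)}.
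$$

Put $w=(w_1,\dots,w_i)$ and $w_0=y_r^{(i+1)}$. We know that $\alpha_j\in B^{r_j-1}$, and we must bound $w$.

By Step 1, $\underline x_{i+1}\in B^0$. If $\underline x_{i+1-r}\in B^r$ for some $r<i$, then (2) gives $\underline x_{i-r}\in B^{r+1}$. Hence $\underline x_j\in B^{r_j}$. Since $r_j\le n-j$, the functions $g_j$ and $\psi_j$, evaluated along the solution, also belong to $B^{r_j}$.

Call a $C^1$ function $f$ *negligible* if $f\to0$ and $\dot f=o(1)(1+|w|)$. This class is closed under sums and under multiplication by functions in $B^1$. The chain rule in (14) gives

$$
h_j^{(k)}=\partial_\alpha H_j\,\alpha_j^{(k)}+S_{j,k},\qquad 1\le k\le r_j,\tag{15}
$$

where $S_{j,k}$ is a finite sum of partial derivatives of $H_j$ multiplied by monomials in $\dot\alpha_j,\dots,\alpha_j^{(k-1)}$.

Consider any term of this type that involves derivatives of $\alpha_j$ only up to order $r_j-1$. It tends to zero, and its derivative is affine in $w_j$ with coefficients tending to zero. Consequently $S_{j,r_j}$ and $h_j,\dots,h_j^{(r_j-1)}$ are negligible.

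*Step 3: a triangular system.* The $j$th plant equation gives two expressions for one function:

$$
E_j:=\dot h_j-g_jh_{j+1}=g_j\alpha_j+\psi_j-\dot\alpha_{j-1}.\tag{16}
$$

Define

$$
\begin{aligned}
q_j&=\partial_\alpha H_j\,w_j-g_j\,\partial_\alpha H_{j+1}\,w_{j+1},\qquad j<i,\\
q_i&=\partial_\alpha H_i\,w_i-g_ih_{i+1}.
\end{aligned}\tag{17}
$$

Differentiate the first expression in (16) $r_j-1$ times, using $r_j-1=r_{j+1}$ for $j<i$ and $r_i=1$. Leibniz's rule and Step 2 show that $E_j^{(r_j-1)}-q_j$ is negligible.

The second expression shows that $E_j^{(r_j-1)}$ is bounded and $C^1$, with derivative $g_jw_j-w_{j-1}+\phi_j$. Here

$$
\phi_j=\psi_j^{(r_j)}+\sum_{k=0}^{r_j-1}\binom{r_j}{k}g_j^{(r_j-k)}\alpha_j^{(k)}
$$

is bounded. Therefore $q_j$ is bounded and $C^1$, and

$$
\dot q_j=g_jw_j-w_{j-1}+\phi_j+o(1)(1+|w|).\tag{18}
$$

No derivative of $h_{i+1}$ has been used.

Let $Q_j=q_j/\epsilon_j$ for $1\le j\le i$, and let $Q_0=w_0$. Then $|Q|=O(e^{(\omega_i+\gamma)\tau})$. By (13), $\epsilon_{j+1}/\epsilon_j\to0$ for $j<i$, and $h_{i+1}/\epsilon_i\to0$. Hence (17) gives $Q-w=o(1)(1+|w|)$, and consequently $Q-w=o(1)(1+|Q|)$. Since $\dot\epsilon_j\to0$, equation (18) becomes

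$$
\dot Q_j=\frac{g_j}{\epsilon_j}\Big[Q_j-\frac{Q_{j-1}}{g_j}+\frac{\phi_j}{g_j}+o(1)(1+|Q|)\Big].\tag{19}
$$

Each $g_j/\epsilon_j$ is fast. Lemma 3 shows that $Q$ is bounded, so $w$ is bounded and $Q-w\to0$. This proves $(\mathrm P_i)$.

*Step 4: convergence of the state.* By $(\mathrm P_{n-1})$, the state, the virtual controls and $\dot\alpha_{n-1}$ are bounded. By (10) and (15), $h_1^{(k)}=O(e^{-\nu\tau})$ for $0\le k\le n-1$ and $\nu<\omega_1$. Differentiating the output along (2) gives

$$
x_1^{(k)}=G_k(t,\underline x_k)\,x_{k+1}+\Gamma_k(t,\underline x_k),\qquad 1\le k\le n-1,
$$

where $G_k=g_1\cdots g_k$. On bounded sets and uniformly in $t$, the functions $G_k,\Gamma_k$ are Lipschitz in $\underline x_k$ and $1/G_k$ is bounded. By (3), the same identities hold for $x^*$. Subtracting them and using induction on $k$ gives $|x-x^*|=O(e^{-\nu\tau})$.

**iii)** By part ii), $v_n$ is continuous and bounded near $T$. Take $t_0$ close to $T$ and any $R>\sup_{[t_0,T)}|v_n|$. We claim that, for $t\ge t_0$,

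$$
|\zeta_n(t)|\le\max\big\{|\zeta_n(t_0)|,\ \Lambda(t)\operatorname{arsinh}R\big\}+\pi\big(J(t)+2\big).\tag{20}
$$

We may suppose that $|\zeta_n(t)|>\Lambda(t)\operatorname{arsinh}R$. Let $t_1\ge t_0$ be the smallest time such that $|\zeta_n|\ge\Lambda\operatorname{arsinh}R$ on $[t_1,t]$. Either $t_1=t_0$ or equality holds at $t_1$. In both cases $|\zeta_n(t_1)|$ is at most the maximum in (20).

On $[t_1,t]$, the factor $\sinh(\zeta_n/\Lambda)$ has constant sign and magnitude at least $R$, and $p_n$ has constant sign. By (11), Lemma 1 applies with the subdivision given by the jumps of $s_n$. This proves (20). If $J=O(\Lambda)$, then $\zeta_n/\Lambda$ is bounded, and so is $u$.

**iv)** Divide (20) by $\Lambda(t)$ and let $t\to T$. Since $t_0$ can be taken arbitrarily close to $T$, we obtain $\limsup|u|\le\limsup|v_n|$. It remains to show that $|v_n|-|u^*|\to0$. By (3), (12), part ii) and uniform continuity, this follows once we show

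$$
\dot\alpha_{n-1}-\dot x_n^*\to0.
$$

For $n=1$ this difference is zero, so let $n\ge2$ and consider (19) with $i=n-1$.

By part iii), $x$ is Lipschitz in time near $T$. Each time derivative of $g_j$ or $\psi_j$ occurring in $\phi_j$ is a polynomial in $x$ and in the functions of Assumption 2. It is therefore uniformly continuous. The factors $\alpha_j^{(k)}$ with $k<r_j$ are Lipschitz. Lemma 3 now shows that $Q$ is uniformly continuous. Since $Q-w$ is continuous and tends to zero, $w_{n-1}=\dot\alpha_{n-1}$ is uniformly continuous as well. By (3), so is $\dot x_n^*$.

Thus $f=\alpha_{n-1}-x_n^*$ is $O(e^{-\nu\tau})$ for some $\nu>0$ and has a uniformly continuous derivative. If $T=\infty$, Barbalat's lemma gives $\dot f\to0$. If $T<\infty$, then $\dot f$ has a limit at $T$. Both $e^{-\nu\tau}$ and its derivative tend to zero, so $f=o(T-t)$ and that limit is zero. ∎

**Remark 3.** If $x_1(0)=y_r(0)$, overshoot may be unavoidable, since the initial error velocity may be positive. Applying Theorem 1 to the reference $y_r+e^{-\omega_1\tau}$ gives $|x_1-y_r|<(e^\delta-1)e^{-\omega_1\tau}$, and $\delta>0$ is arbitrary.

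As in [7], the controller can also override a nominal input. Start it, with the clock reset, when the margin $y_r-x_1$ falls to a chosen positive value. Part i) places no condition on $x_2,\dots,x_n$, so the margin stays positive during the override. ∎

**Remark 4.** The envelope (1) does not depend on the plant. The bounds in parts ii) and iii) depend on the solution, and the transient input may be large. The feedback gains are unbounded, and we claim no robustness to measurement noise. For finite $T$, the theorem concerns $[0,T)$ only. ∎

Uniform bounds are available with the information used in [7]. Let $T=\infty$ and $s_ig_i=1$ for $i<n$. Suppose that the $\psi_i$, the reference derivatives, and a constant $\xi_1>0$ with $g_n^2\ge\xi_1$ are known. For gains $c_i>0$, the coordinates $z_1=x_1-y_r$ and $z_{i+1}=\dot z_i+c_iz_i$ of [1], [7] satisfy

$$
\dot z_i=-c_iz_i+z_{i+1}\quad(i<n),\qquad \dot z_n=s_ng_nu+\Psi(t,x),\tag{21}
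$$

with $\Psi$ known. If $z_1(t_0)<0$, the gain rule $c_i>\max\{0,-\dot z_i(t_0)/z_i(t_0)\}$, $i<n$, from [1] makes every $z_i(t_0)$ negative. For $z_n\ne0$ we use the bounded ES law

$$
u=\rho\cos\Big(\omega t+\frac{\omega}{c_n}\ln|z_n|\Big),\qquad
\rho=\sqrt{\frac{(\Psi+c_nz_n)^2+z_n^2}{\xi_1}}.\tag{22}
$$

**Theorem 2.** In this setting, let Assumptions 1 and 2 hold, and let $s_n$ be piecewise constant with values ±1. For every $\omega>0$, every $t_0\ge0$ and every initial state with $z_n(t_0)\ne0$, all maximal solutions exist on $[t_0,\infty)$ and satisfy

$$
\Big|\ln\frac{z_n(t)}{z_n(t_0)}+c_n(t-t_0)\Big|\le\frac{\pi c_n}{\omega}\big(J(t)-J(t_0)+2\big).\tag{23}
$$

**i)** If every $z_i(t_0)$ is negative, then $x_1(t)<y_r(t)$ for all $t\ge t_0$.

**ii)** If $J(t)-J(t_0)\le J_0+\bar r(t-t_0)$ for all $t\ge t_0$, and $\omega>\pi\bar r$, then

$$
|z(t)|\le C|z(t_0)|e^{-\lambda(t-t_0)},
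$$

where $C,\lambda>0$ depend only on $c_1,\dots,c_n,\omega,J_0,\bar r$. The state and input are bounded uniformly in $t_0$ and over bounded sets of initial states.

**Proof.** While $z_n\ne0$, the argument $\vartheta$ of the cosine in (22) satisfies

$$
\dot\vartheta=\frac{\omega}{c_nz_n}\big(s_ng_n\rho\cos\vartheta+\Psi+c_nz_n\big).
$$

Since $|g_n|\rho>|\Psi+c_nz_n|$, Lemma 1 applies to $\vartheta$ and gives (23). On bounded time intervals, $z_n$ is therefore bounded and bounded away from zero, and (21) bounds $z$. Each $z_i-x_i$ depends only on $(t,\underline x_{i-1})$ and is bounded for bounded $\underline x_{i-1}$, uniformly in $t$. So $x$ is bounded on such intervals, and the solution is global.

For i), $z_n$ stays negative, and variation of constants in (21) shows successively that $z_{n-1},\dots,z_1$ stay negative. For ii), (23) gives

$$
|z_n(t)|\le e^{\pi c_n(J_0+2)/\omega}\,|z_n(t_0)|\,e^{-c_n(1-\pi\bar r/\omega)(t-t_0)}.
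$$

The other coordinates form a stable linear cascade driven by $z_n$, which gives the estimate for $z$. The bounds on $x$ and on $|u|\le\rho$ follow. ∎

The plant of [7] has $\bar r=0$, so for that plant every frequency gives exponential convergence. Our last result shows that the three conditions on the direction signals in parts ii) and iii) of Theorem 1 cannot be dropped.

**Theorem 3.** Let $T=\infty$ and $y_r=0$.

**i)** For $\dot x_1=(-1)^{\lfloor t\rfloor}x_2+1$, $\dot x_2=x_3$, $\dot x_3=u$, no input achieves $x_1\to0$ with bounded state.

**ii)** For $\dot x_1=u\cos t+1$, no bounded input achieves $x_1\to0$.

**iii)** Consider $x_1^{(n)}=s(t)u+1$ with a finite-dimensional controller $\dot\eta=F(t,x,\eta)$, $u=G(t,x,\eta)$, where $F,G$ are locally Lipschitz on a relatively open domain. Fix the initial condition. Suppose that for every piecewise constant, nowhere zero $s$, the solution is global and $x_1\le0$. Then $u$ is unbounded for some piecewise constant $s$ with values ±1.

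**Proof. i)** If $x_3$ is bounded, then $\dot x_1$ has a common Lipschitz constant on the intervals $(k,k+1)$. So $x_1\to0$ forces $\sup_{(k,k+1)}|\dot x_1|\to0$. For large $k$, the function $x_2$ is then uniformly close to $(-1)^{k+1}$ on $(k,k+1)$. This contradicts its continuity at the integers.

**ii)** If $u$ is bounded, then $\dot x_1\ge1/2$ on an interval of fixed length around each zero of $\cos t$. Hence $x_1$ cannot converge.

**iii)** We use the standard approximation of an intermediate gain by fast switching. Let $t_1=0$, and suppose that $s$ has been defined on $[0,t_k)$ with values ±1. Continue it provisionally by the constant $\bar s=1/(2k)$. If $|u|\le k$ for all $t\ge t_k+1$, then $x_1^{(n)}\ge1/2$ there, which contradicts $x_1\le0$. So $|u(t_{k+1})|>k$ for some $t_{k+1}\ge t_k+1$.

On $[t_k,t_{k+1})$, replace the constant by a ±1 square wave with mean $\bar s$. The closed loop has the form $\dot X=A_0(t,X)+sA_1(t,X)$. Along the provisional solution $\bar X$, the integrals

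$$
\int_{t_k}^t\big(s(r)-\bar s\big)A_1(r,\bar X(r))\,dr
$$

tend to zero uniformly on $[t_k,t_{k+1}]$ as the period tends to zero. Gronwall's inequality in a compact tube around $\bar X$ then gives $X\to\bar X$ uniformly. Fix a period small enough that $|u(t_{k+1})|>k$ still holds. Repeating this for $k=1,2,\dots$ defines the required signal. ∎

## IV. Illustrative Examples

We take the example of [7] and insert an unknown direction signal:

$$
\dot x_1=x_2,\qquad \dot x_2=s(t)(0.2\sin x_2+1.2)\,u+x_1^2,
$$

with $y_r=-\sin(0.4t)$ and $x(0)=[-0.5,0]^T$. The numbers below follow from the theorems; they are not simulation results.

Choose $\tau=t$, $\omega_1=\gamma=1$, $\omega_2=3$, $\delta=0.1$ and $\Lambda=1+t^3$. For every $s$ satisfying Assumption 3, including $s=\cos t$, Theorem 1 gives a bounded state and

$$
0.45\,e^{-t}<y_r(t)-x_1(t)<0.56\,e^{-t},\qquad t\ge0.
$$

Now let $s=1$, or let $s$ be the right-continuous sign of $\cos(t^2)$, whose reversals become arbitrarily frequent. In both cases $J=o(\Lambda)$, so the input is bounded and

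$$
\limsup_{t\to\infty}|u|\le\sup_t|u^*|\le\frac{1.16}{1.2-0.2\sin0.4}<1.04.
$$

For comparison, the tuning in [7] contains a persistent dither of amplitude $0.8\sqrt{60}\approx6.2$.

If the drift is known, we can use (22) with $\xi_1=1$ and the values $c_1=2$, $c_2=1.5$, $\omega=60$ from [7]. Then $z(0)=[-0.5,-0.6]^T$. Theorem 2 gives zero overshoot for every piecewise constant $s$ with values ±1. It also gives uniform exponential convergence for average reversal rates below $60/\pi\approx19.1$ per second.

## V. Conclusion

Under Assumptions 1–3 and exact measurements, an unknown strict-feedback system starting below its reference can track it with zero overshoot and a prescribed vanishing error, even when its gains cross zero. The state and input are bounded if the inner direction signals become constant and the last one eventually jumps between ±1 within a chosen order of growth. With the model information of [7], a fixed-frequency ES law adds uniform estimates. Uniform transient bounds for the fully unknown plant and the effect of measurement noise are left open.

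## Appendix

**Proof of Lemma 1.** Suppose that $\zeta\le k\pi$ at the start of a subinterval. At one of the two levels $k\pi$ and $(k+1)\pi$, the derivative is negative whenever that level is reached during the subinterval. That level cannot be exceeded, so $\zeta\le(k+1)\pi$ throughout the subinterval. Starting from $k=\lceil\zeta(t_1)/\pi\rceil$ and repeating this $M+1$ times gives $\zeta(t_2)\le\zeta(t_1)+\pi(M+2)$. The same argument applies to $-\zeta$. ∎

**Proof of Lemma 2.** The function $-\zeta$ satisfies (4) with $-d$ in place of $d$, so it suffices to prove an upper bound. Suppose that $\zeta$ is unbounded above, and take $D>\sup|d|$. The sign of $\mu$ is constant. For each large integer $k$ with $(-1)^k\mu<0$, let $t_k$ be the first time at which $\zeta=k\pi$. Then $\dot\zeta(t_k)\ge0$, so

$$
c\,(t_e-t_k)^m\sinh(k\pi/\bar\ell)\le D.\tag{A.1}
$$

After $t_k$, the solution must cross the interval $[k\pi,k\pi+1]$. There the first term in the bracket of (4) is nonpositive, so $\dot\zeta\le D\,(1+(k\pi+1)^2)$. Hence

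$$
t_e-t_k\ge\frac{1}{D\,(1+(k\pi+1)^2)}.\tag{A.2}
$$

Since $\sinh$ grows exponentially, (A.1) and (A.2) are incompatible for large $k$. ∎

**Proof of Lemma 3.** *Boundedness.* Absorb $\beta_1Q_0$ into $f_1$. Replacing $Q_j$ by $c^jQ_j$ with small $c>0$, we may assume that $|\beta_j|\le1/4$. Let $\|\cdot\|$ be the maximum norm and put $W=e^{(L+1)\tau}$. There are $t_0$ and $C$ such that, on $[t_0,T)$ and for every $j$,

$$
\dot Q_j=\kappa_j(Q_j-d_j),\qquad |d_j|\le\tfrac12\|Q\|+C,\qquad |\dot W|\le\tfrac12|\kappa_j|W.\tag{A.3}
$$

For $\varepsilon>0$, the function $\Phi=\|Q\|-\varepsilon W$ tends to $-\infty$. It therefore attains its maximum at some $t_1\in[t_0,T)$.

Suppose that $t_1>t_0$. Choose $j$ and $\sigma\in\{-1,1\}$ with $\sigma Q_j(t_1)=\|Q(t_1)\|$. The $C^1$ function $\sigma Q_j-\varepsilon W$ also has a maximum at $t_1$, so $|\dot Q_j|=\varepsilon|\dot W|$ there. By (A.3), $|Q_j-d_j|\le\varepsilon W/2$ at $t_1$. Hence at that time

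$$
\|Q\|\le\tfrac12\|Q\|+C+\tfrac12\varepsilon W,
$$

that is, $\Phi(t_1)\le2C$.

Whether or not $t_1>t_0$, we therefore have $\Phi\le\max\{\|Q(t_0)\|,2C\}$ on $[t_0,T)$. Letting $\varepsilon\to0$ proves boundedness.

*Uniform continuity.* Return to (5), and assume inductively that $Q_{j-1}$ is uniformly continuous. Then $f=\beta_jQ_{j-1}+f_j$ is bounded and uniformly continuous. Given $\varepsilon>0$, mollification provides $\tilde f\in B^1$ with $|f-\tilde f|\le\varepsilon$. The bounded function $P=Q_j-\tilde f$ satisfies $\dot P=\kappa_j(P-d)$, where $|d|\le2\varepsilon$ near $T$.

Recall that $\int^T|\kappa_j|\,dt=\infty$. If $\kappa_j<0$, variation of constants gives $\limsup|P|\le2\varepsilon$. If $\kappa_j>0$, any value $|P|>2\varepsilon$ sufficiently close to $T$ would make $P$ unbounded. In both cases $\limsup|Q_j-f|\le3\varepsilon$. Thus $Q_j-f$ is continuous and tends to zero, so $Q_j$ is uniformly continuous near $T$. ∎
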